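# Learning with Complementary Labels from Rankings Alone: Three Classes Calibrate One Another

Claude

*Autonomous unpublished manuscript*

## Abstract

In complementary-label learning, a multi-class classifier is trained from annotations that only rule classes out. Wang et al. (2024) split this task into one negative-unlabeled (NU) problem per class, and suggested solving these with arbitrary binary learners and comparing the outputs. However, each output may carry its own unknown monotone distortion, caused by the learner or by the annotators. In this paper, we ask how much supervision is needed to make the outputs comparable. With at least three classes and a posterior that is spread over the simplex, the answer is none. We give a method that uses only the *order* in which each binary scorer ranks $O(n)$ unlabeled instances. For posteriors with density bounded above and below, and scorers with total AUC regret $r$ under completely random selection, its excess risk is $O(n^{-2}+r^{2/3})$. We prove that this rate is minimax optimal, *even among methods that see the true labels of these instances*. With exact rankings, the method estimates the posterior with squared error $O(n^{-2})$, whereas calibrating each class separately on true labels incurs $\Omega(n^{-2/3})$. With two classes, label-free combination is impossible.

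## 1 Introduction

A complementary label names a class that is wrong for an instance (Ishida et al., 2017). Such labels can be gathered with yes-or-no questions, one class at a time. Wang et al. (2024) modeled this process by the selected-completely-at-random (SCAR) assumption and reduced a problem with $q$ classes to $q$ NU problems. Their method SCARCE solves these with a common loss and the class priors, and it is consistent. Their more general SCARCE-Meta runs any positive-unlabeled (PU) learner on each problem and predicts by comparing the $q$ outputs.

This comparison needs a common scale. Let $\eta_k$ be the posterior probability of class $k$. The scores $2(\eta_1-\frac12)$, $\eta_2-\frac12$ and $\eta_3-\frac12$ are perfect both as binary classifiers and as rankers, yet they select class 2 near $\boldsymbol\eta=(0.4,0.35,0.25)$. The usual remedy is to calibrate the scores on labeled data (Zadrozny & Elkan, 2002; Menon et al., 2012; Narasimhan & Agarwal, 2013; Arad & Rosset, 2025). Under SCAR with known priors, complementary labels can serve this purpose. They cannot when the annotators' willingness to exclude a class depends in an unknown way on its plausibility, because each binary problem then reveals only a ranking (Kato et al., 2019).

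A different remedy is to use the fact that probabilities sum to one. In nonlinear unmixing, Yang et al. (2020) and Lyu & Fu (2021) showed that this constraint removes smooth coordinate-wise distortions up to an affine map. The latter also bounded a measure of the remaining nonlinearity by $O(n^{-1/4})$. These results assume exact distortions of the latent variables, which learned scorers do not provide, and they give no classification guarantee.

We therefore ask: *how well can $q$ imperfect one-versus-rest rankings be combined, and do labels help?* We answer both questions with a method called ORCA (*ORder-only CAlibration*) and matching lower bounds. Table 1 compares it with earlier approaches. Our contributions are the following.

- On the methodological side, ORCA turns any AUC-consistent NU learner into a consistent complementary-label learner under every order-preserving labeling mechanism. It needs no class priors, selection probabilities or ordinary labels.
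- On the theoretical side, we determine the minimax excess risk, $\Theta(n^{-2}+r^{2/3})$, with no logarithmic gap. It is the same with and without true labels.
- We show that the effect needs three classes treated jointly. Class-wise calibration is polynomially slower, and two classes cannot be combined without labels.

**Table 1.** Ways of combining one-versus-rest scores.

| Approach | Removes unknown distortions | Label-free | Guarantee for exact rankings |
|---|---|---|---|
| Direct comparison (Wang et al., 2024) | ✗ | ✓ | can be inconsistent |
| Class-wise calibration (Zadrozny & Elkan, 2002) | ✓ | ✗ | squared error $\Omega(n^{-2/3})$ before normalization |
| Nonlinear unmixing (Lyu & Fu, 2021) | smooth ones, up to an affine map | ✓ | remaining nonlinearity $O(n^{-1/4})$ |
| ORCA | ✓ | ✓ | squared error and excess risk $\Theta(n^{-2})$ |

## 2 Preliminaries

This section fixes the notation and states our two assumptions.

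### 2.1 Learning with Complementary Labels

Let $(\boldsymbol x,y)$ be an instance and its hidden label in $\{1,\dots,q\}$. Write $\eta_k(\boldsymbol x)=p(y=k\mid\boldsymbol x)$ and $\pi_k=p(y=k)$. The excess risk $\mathcal E(\widehat y)$ of a classifier $\widehat y$ is its error probability minus the Bayes error. Let $\bar y_k=1$ if $k$ is given as a complementary label and $\bar y_k=0$ otherwise, and put $\bar\pi_k=p(\bar y_k=1)$.

The $k$-th NU problem has negative data $\boldsymbol x^{\rm N}\sim p(\boldsymbol x\mid\bar y_k=1)$ and unlabeled data $\boldsymbol x^{\rm U}\sim p(\boldsymbol x\mid\bar y_k=0)$. A binary learner returns a scorer $f_k$, oriented so that large values favor class $k$. Ties are broken by an independent uniform variable, which we regard as part of $\boldsymbol x$. The AUC of $f_k$ is $\mathbb P(f_k(\boldsymbol x^{\rm U})>f_k(\boldsymbol x^{\rm N}))$. Its *regret* $r_k$ is the gap to the largest possible AUC.

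### 2.2 Data Generation Process

**Assumption 1 (Order-preserving labeling).** For each $k$ there is an unknown strictly decreasing function $m_k$ with $p(\bar y_k=1\mid\boldsymbol x)=m_k(\eta_k(\boldsymbol x))$.

This adapts the invariance-of-order condition of Kato et al. (2019). It includes three cases of interest.

- SCAR with selection probability $c_k>0$ gives $m_k(t)=c_k(1-t)$.
- Excluding the true class by mistake with probability $c_k'<c_k$ adds the term $c_k't$.
- The selection probability may be any positive non-increasing function of $\eta_k(\boldsymbol x)$.

**Assumption 2 (Regular posterior).** For some $\boldsymbol a\in(0,1]^q$ and $\rho\in(0,1]$, the law of $\boldsymbol\eta(\boldsymbol x)$ has a density with values in $[\rho,1/\rho]$ relative to the Dirichlet distribution $\mathrm{Dir}(\boldsymbol a)$.

The case $\boldsymbol a=\boldsymbol 1$ is a density bounded above and below on the simplex. Small $a_k$ describe problems in which most labels are nearly deterministic. No smoothness is assumed anywhere.

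Let $F_k$ be the distribution function of $\eta_k(\boldsymbol x)$ and $Q_k:[0,1]\to[0,1]$ its inverse. The marginals of $\mathrm{Dir}(\boldsymbol a)$ are Beta distributions, so one can compute $\kappa\in(0,1]$ and $L\ge1$ from $(\boldsymbol a,\rho)$ such that

$$
Q_1(\tfrac58)-Q_1(\tfrac38)\ge\kappa,\qquad Q_k\text{ is }L\text{-Lipschitz on }[0,F_k(\tfrac9{10})]. \tag{1}
$$

Throughout, $C$ and $c$ are positive constants that depend only on $(q,\boldsymbol a,\rho)$.

### 2.3 Fusion Rules

Fix the scorers $\boldsymbol f=(f_1,\dots,f_q)$. A *fusion rule* receives the score vectors of $2n$ fresh i.i.d. instances, where $n\ge2$. It returns a classifier or a posterior estimate that is a function of $\boldsymbol f(\boldsymbol x)$. The rule is *label-free* if it receives nothing else, and *supervised* if it also receives the $2n$ true labels.

## 3 Methodology

We first express AUC regret as a displacement of ranks. We then describe the two stages of ORCA and state its guarantee.

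### 3.1 Regret Rewrite

Let $u_k(\boldsymbol x)=\mathbb P_{\boldsymbol x'}(f_k(\boldsymbol x')\le f_k(\boldsymbol x))$ be the percentile of $\boldsymbol x$ under $f_k$, and let $u_k^*(\boldsymbol x)=F_k(\eta_k(\boldsymbol x))$ be its correct percentile. Both are uniform on $[0,1]$. Put $b(\boldsymbol x)=\max_k|u_k(\boldsymbol x)-u_k^*(\boldsymbol x)|$.

**Definition 3.** For $\tau\in[0,1]$, the scorers are *$\tau$-accurate* if $\mathbb E[b^2\,\mathbb I(b>\tau)]\le\tau^3$.

This holds when $b\le\tau$ everywhere, and also when $\mathbb Eb^2\le\tau^3$. The next lemma is proved in Appendix B.

**Lemma 4.** *Under Assumptions 1 and 2,*

$$
r_k=\frac{\mathbb E[m_k(\eta_k)(u_k-u_k^*)]}{\bar\pi_k(1-\bar\pi_k)} .
$$

*For a fixed problem, $\sum_kr_k\to0$ implies $\mathbb Eb^2\to0$. Under SCAR with $\boldsymbol a=\boldsymbol 1$, we have $\mathbb Eb^2\le(2q/\rho)\sum_kr_k$.*

### 3.2 Sum-to-One Fitting

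The first stage uses $\boldsymbol x_1,\dots,\boldsymbol x_n$. Let $v_-$ and $v_+$ be the $\lceil n/4\rceil$-th and $\lceil3n/4\rceil$-th smallest values of $f_1(\boldsymbol x_i)$. Over non-decreasing functions $\varphi_k$ with values in $[0,1]$, we solve

$$
\min\ \frac1n\sum_{i=1}^n\Big|\sum_{k=1}^q\varphi_k(f_k(\boldsymbol x_i))-1\Big|
\quad\text{subject to}\quad\varphi_1(v_+)-\varphi_1(v_-)\ge\kappa. \tag{2}
$$

This is a linear program in the $nq$ fitted values, and the constraint excludes constant solutions. We extend a solution to non-decreasing step functions $\widehat\varphi_k$ with values in $[0,1]$.

The fitted value $\widehat\varphi_k(f_k)$ will be close *on average* to $\alpha\eta_k+\beta_k$, for unknown numbers with $\alpha+\sum_k\beta_k=1$. Since $\eta_k$ approaches zero at the bottom of the $k$-th ranking, $\beta_k$ could be read off there. However, an average guarantee is too weak at a single location.

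### 3.3 Self-Correction Approach

The second stage lets the other classes predict class $k$, through

$$
z_k(\boldsymbol x)=1-\sum_{j\ne k}\widehat\varphi_j(f_j(\boldsymbol x)).
$$

When $q\ge3$, instances that are adjacent in the $k$-th ranking are scattered in the other rankings. Hence $z_k$ is accurate for most of them, and a median gives a pointwise estimate.

Set $\Lambda=30L(q+2/\kappa)$. Given a score $v$, list those of $\boldsymbol x_{n+1},\dots,\boldsymbol x_{2n}$ with $f_k>v$ in increasing order of $f_k$. Suppose that there are $N$ of them. For $i\le N$, let $M_i$ be a median of $z_k$ over the first $i$, and let

$$
I_i=[M_i-\Lambda i/n,\ M_i+\Lambda i/n]. \tag{3}
$$

Take the smallest $i$ for which $I_i\cap\dots\cap I_N$ is non-empty, and define $\widehat g_k(v)$ as the midpoint of this intersection. If $N=0$, put $\widehat g_k(v)=0$. This choice of window needs no knowledge of $\tau$.

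> **Algorithm 1: ORCA**
>
> **Input:** scorers $f_1,\dots,f_q$, $2n$ unlabeled instances, test instance $\boldsymbol x$.
>
> 1. **Solve** (2) on the first $n$ instances.
> 2. **Set** $\widehat\beta_k=\widehat g_k(-\infty)$ and $\widehat\alpha=1-\sum_k\widehat\beta_k$. If $\widehat\alpha\le0$, output the uniform vector.
> 3. **Choose** $\widehat k=\arg\max_k\{\widehat\varphi_k(f_k(\boldsymbol x))-\widehat\beta_k\}$.
> 4. **Compute** $\widetilde\eta_j=(\widehat g_j(f_j(\boldsymbol x))-\widehat\beta_j)/\widehat\alpha$ for $j\ne\widehat k$, and $\widetilde\eta_{\widehat k}=1-\sum_{j\ne\widehat k}\widetilde\eta_j$.
>
> **Output:** the Euclidean projection $\widehat{\boldsymbol\eta}(\boldsymbol x)$ of $\widetilde{\boldsymbol\eta}$ onto the simplex, and $\widehat y(\boldsymbol x)=\arg\max_k\widehat\eta_k(\boldsymbol x)$.

### 3.4 Theoretical Analysis

**Error bound.** Our main upper bound is proved in Appendix C.

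**Theorem 5.** *Let $q\ge3$, let Assumption 2 hold, and let the scorers be $\tau$-accurate. Then ORCA satisfies*

$$
\mathbb E\,\mathcal E(\widehat y)+\mathbb E\|\widehat{\boldsymbol\eta}(\boldsymbol x)-\boldsymbol\eta(\boldsymbol x)\|_2^2\le C\,(n^{-2}+\tau^2).
$$

**Remark 6.** With exact rankings the posterior is recovered to accuracy $1/n$, which is faster than the parametric rate. This is possible because each instance supplies a noiseless equation, $\sum_k\eta_k(\boldsymbol x_i)=1$, whereas a label is a noisy observation.

**Consistency.** Lemma 4, Theorem 5 and bounded convergence give the following result.

**Corollary 7.** *Let $q\ge3$ and let Assumptions 1 and 2 hold. Train the scorers on half of a complementary-label sample, using any NU learner whose AUC regret tends to zero in probability. Run ORCA on the instances of the other half. Then the expected excess risk and the squared posterior error tend to zero.*

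Any universally consistent regression of $1-\bar y_k$ on $\boldsymbol x$ is such a learner (Clémençon et al., 2008).

## 4 Optimality

We now show that the rate cannot be improved. Fix $\boldsymbol a=\boldsymbol 1$, $\rho\le1/3$ and any SCAR mechanism. Let $\mathcal M(r)$ consist of all distributions and scorers that satisfy Assumption 2 and $\sum_kr_k\le r$. The proofs are in Appendices D and E.

### 4.1 Minimax Rate

**Theorem 8.** *For $q\ge3$, $n\ge2$ and $r\in[0,1]$,*

$$
c\,(n^{-2}+r^{2/3})\le\inf_{\widehat y}\ \sup_{\mathcal M(r)}\ \mathbb E\,\mathcal E(\widehat y)\le C\,(n^{-2}+r^{2/3}).
$$

*This holds whether the infimum is over label-free or over supervised fusion rules. Among label-free rules, the minimax squared posterior error has the same order. ORCA attains these rates without knowing $r$.*

**Remark 9.** Once the rankings have been learned, true labels improve the worst-case excess risk of the fusion step by at most a constant factor. The constants do not depend on the selection probabilities.

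### 4.2 Further Analysis

A *class-wise calibrator* estimates $\eta_k$ as a function of $f_k$ from the pairs $(f_k(\boldsymbol x_i),\mathbb I(y_i=k))$ alone. Isotonic regression is an example.

**Theorem 10.** *(a) Every class-wise calibrator has squared posterior error at least $cn^{-2/3}$ on some problem in $\mathcal M(0)$.*

*(b) If $q=2$, then for every $n$, every label-free fusion rule has expected excess risk at least $c$ on some problem in $\mathcal M(0)$.*

Part (a) is the classical cube-root lower bound for monotone regression. We verify that it persists within the class on which ORCA attains $n^{-2}$.

## 5 Conclusion

We determined what is needed to reassemble the NU problems that arise from complementary labels. For at least three classes and a regular posterior, the binary learners only have to rank well. Unlabeled instances then put their outputs on a common scale, at a rate that true labels cannot improve in the worst case.

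## A Discussions

### A.1 Related Work

The rigidity of the sum-to-one equation is a form of Pexider's functional equation, and we do not claim it as new. Yang et al. (2020) and Lyu & Fu (2021) use it in a model that also has an unknown mixing matrix. Our setting corresponds to identity mixing, and our error measure differs from theirs. Our contribution is the sharp finite-sample rate with ranking errors and without smoothness.

Several tools are borrowed.

- Additive relations were studied through compact conditional-expectation operators by Breiman & Friedman (1985) and Donnell et al. (1994).
- The passage from average to pointwise accuracy follows the self-correction idea of Blum et al. (1993), and the window rule is that of Lepski (1991).
- Reading a scale from extreme scores goes back in PU learning to Elkan & Noto (2008). Menon et al. (2015) showed that AUC can be optimized without knowing the corruption rates.
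- The proofs use offset Rademacher processes (Liang et al., 2015) and a margin argument (Audibert & Tsybakov, 2007).

### A.2 Limitations

Assumption 2 requires the posterior to fill the simplex and to have enough mass near each facet. The parameters $\kappa$ and $\Lambda$ depend on $(\boldsymbol a,\rho)$. The rates are sharp for fixed $q$, and one constant comes from a compactness argument, so we do not quantify the dependence on $q$. The lower bounds are proved for $\boldsymbol a=\boldsymbol 1$. We report no experiments.

## B Proof of Lemma 4

We drop the index $k$ and write $m=m_k(\eta_k(\boldsymbol x))$. Primes denote an independent copy. Then

$$
\bar\pi(1-\bar\pi)\,\mathrm{AUC}(f)=\mathbb E[m(1-m')\mathbb I(u'>u)]=\bar\pi-\mathbb E[mu]-\bar\pi^2/2 .
$$

The function $\gamma=-m_k\circ Q_k$ is strictly increasing. Put $B(u,v)=\int_v^u(\gamma(p)-\gamma(v))\,dp\ge0$. Since $u$ and $u^*$ have the same law,

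$$
\mathbb EB(u,u^*)=\mathbb E[m(u-u^*)].
$$

Thus $\eta_k$ maximizes the AUC, and the formula for $r_k$ follows.

For each $t>0$, strict monotonicity bounds $B$ away from zero on $\{|u-v|\ge t\}$. Hence $r_k\to0$ implies $u-u^*\to0$ in probability, and so in $L^2$.

Under SCAR with $\boldsymbol a=\boldsymbol 1$, the density of $\eta_k$ is at most $q/\rho$. Therefore $B(u,v)\ge c_k\rho(u-v)^2/(2q)$. Since $\bar\pi(1-\bar\pi)\le c_k$, we get $\mathbb E(u-u^*)^2\le2qr_k/\rho$. Summing over $k$ proves the last claim. ∎

## C Proof of Theorem 5

ORCA uses each scorer only through comparisons, so we may assume that $f_k=u_k$. The query $-\infty$ then becomes $0$. Definition 3 gives

$$
\mathbb P(b>\tau)\le\tau,\qquad\mathbb E[b\,\mathbb I(b>\tau)]\le\tau^2,\qquad\mathbb Eb^2\le2\tau^2. \tag{4}
$$

Let $\varphi:[0,1]\to[0,1]$ be non-decreasing, and extend it by constants. Then $\int_0^1(\varphi(p+\tau)-\varphi(p-\tau))\,dp\le2\tau$. Together with (4), this gives

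$$
\mathbb E|\varphi(u_k)-\varphi(u_k^*)|\le3\tau. \tag{5}
$$

We need four lemmas. The first says that approximate solutions of the sum-to-one equation are close to exact ones.

**Lemma 11.** *There are constants $\Gamma,M\ge1$ with the following property. For all measurable $\varphi_k:[0,1]\to[0,1]$, there are $\alpha,\beta_1,\dots,\beta_q\in[-M,M]$ with $\alpha+\sum_k\beta_k=1$ and*

$$
\sum_k\int_0^1|\varphi_k-\alpha Q_k-\beta_k|\le\Gamma\,\mathbb E\Big|\sum_k\varphi_k(u_k^*)-1\Big|.
$$

*Proof.* Let $\boldsymbol T\sim\mathrm{Dir}(\boldsymbol a)$ have marginals $\mu_k$. Equip $\bigoplus_kL^1(\mu_k)$ with the norm $\|h\|=\sum_k\mathbb E|h_k(T_k)|$, and define

$$
(Ah)_k(t)=\mathbb E\Big[\sum_jh_j(T_j)\,\Big|\,T_k=t\Big].
$$

Then $\|Ah\|\le q\,\mathbb E|\sum_jh_j(T_j)|$. We have $A=I+K$, where $K$ has zero diagonal blocks and

$$
(K_{kj}h)(t)=\mathbb E\,h((1-t)V_{kj}),\qquad V_{kj}\sim\mathrm{Beta}\Big(a_j,\sum_{l\ne j,k}a_l\Big).
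$$

The variable $V_{kj}$ has a density because $q\ge3$.

*The range of $A$ is closed.* Since $\mathbb E[g(T_k)K_{kj}h(T_k)]=\mathbb E[h(T_j)K_{jk}g(T_j)]$ for bounded $g$, we can write

$$
K_{kj}K_{jl}h=\int h(t)\,\nu_t\,\mu_l(dt).
$$

Here $\nu_t\in L^1(\mu_k)$ is the density of $(1-(1-t)V_{lj})V_{jk}$, with $V_{lj}$ and $V_{jk}$ independent. Dilation by a positive factor is continuous in total variation, and $1-(1-t)V_{lj}>0$ almost surely. By dominated convergence, $t\mapsto\nu_t$ is continuous on $[0,1]$.

The image of the unit ball under $K_{kj}K_{jl}$ thus lies in the closed absolutely convex hull of a compact set, which is compact. Hence $K^2$ is compact. Since $A(I-K)=(I-K)A=I-K^2$, the operator $A$ is invertible modulo compact operators. By Atkinson's theorem it has closed range, so

$$
\operatorname{dist}(h,\ker A)\le C\|Ah\|. \tag{6}
$$

*The kernel of $A$.* Let $\mathcal N=\{(\alpha t+\beta_k)_k:\alpha+\sum_k\beta_k=0\}$, which is contained in $\ker A$. For the pairing $\langle g,h\rangle=\sum_k\mathbb E[g_k(T_k)h_k(T_k)]$ and bounded $g$,

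$$
\langle g,Ah\rangle=\langle Ag,h\rangle=\mathbb E\Big[\sum_kg_k(T_k)\sum_kh_k(T_k)\Big].
$$

The operator $A$ preserves the space $\mathcal P_d$ of polynomial tuples of degree at most $d$, for each $d\ge1$. If $g\in\mathcal P_d$ and $Ag=0$, then $\sum_kg_k(t_k)=0$ on the simplex. Differentiating along $\boldsymbol e_k-\boldsymbol e_j$ gives $g_k'(t_k)=g_j'(t_j)$. Differentiating again along $\boldsymbol e_k-\boldsymbol e_l$, for a third index $l$, gives $g_k''=0$. Thus $g\in\mathcal N$, and by symmetry $\mathcal P_d=\mathcal N\oplus A\mathcal P_d$.

Now take any $h\in\ker A$, and subtract an element of $\mathcal N$ to make it orthogonal to $\mathcal N$. It is also orthogonal to every $A\mathcal P_d$. All its moments therefore vanish, and it is zero. Hence $\ker A=\mathcal N$.

Apply (6) to $h_k=\varphi_k\circ F_k-1/q$. Passing between $\mathrm{Dir}(\boldsymbol a)$ and the law of $\boldsymbol\eta$ costs a factor $\rho^{-2}$ and gives the stated inequality. Finally, the resulting functions $\alpha t+\beta_k$ have $L^1(\mu_k)$ norm at most $C$, so their coefficients are bounded by a constant $M$. ∎

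Let $\mathbb E_n$ denote the average over the first $n$ instances. Let $\mathcal G$ be the set of tuples $\delta_k=\varphi_k-\alpha Q_k-\beta_k$ in which $\varphi_k:[0,1]\to[0,1]$ is non-decreasing and $|\alpha|,|\beta_k|\le M$. Write $\|\delta\|=\sum_k\int_0^1|\delta_k|$.

**Lemma 12.** *Let $\theta=1/(2\Gamma)$ and*

$$
W=\sup_{\delta\in\mathcal G}\Big\{(\mathbb E-\mathbb E_n)\Big|\sum_k\delta_k(u_k)\Big|-\theta\|\delta\|\Big\}\ge0 .
$$

*Then $\mathbb EW^2\le C/n^2$.*

*Proof.* Let $\sigma_i$ be independent uniform signs. Symmetrization for the convex non-decreasing function $w\mapsto w_+^2$ gives

$$
\mathbb EW^2\le\mathbb E\Big(\sup_\delta\Big\{\frac2n\sum_i\sigma_i\Big|\sum_k\delta_k(u_k(\boldsymbol x_i))\Big|-\theta\|\delta\|\Big\}\Big)_+^2 .
$$

The absolute values can be removed one at a time without decreasing this bound. Indeed, for functions $X$ and $Y$ of $\delta$, the value $\sup(X+|Y|)$ is the larger of $\sup(X\pm Y)$, while $\sup(X-|Y|)$ is at most the smaller. It therefore suffices to bound, for each $k$, the $L^2$ norm of

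$$
W_k=\sup_{\delta_k}\Big\{\frac2n\sum_i\sigma_i\delta_k(u_k(\boldsymbol x_i))-\theta\int_0^1|\delta_k|\Big\}.
$$

Write $\delta_k=\psi-\alpha_+Q_k$, where $\psi=\varphi_k+\alpha_-Q_k-\beta_k$ is non-decreasing and $|\psi|\le3M$. At each level $\ell$, the difference $\mathbb I(\psi>\ell)-\mathbb I(\alpha_+Q_k>\ell)$ is plus or minus the indicator of an interval $J_\ell$. One endpoint of $J_\ell$ is $0$ if $\ell<0$, is $F_k(\ell/\alpha_+)$ if $0\le\ell<\alpha_+$, and is $1$ otherwise. Integrating these signed indicators over $|\ell|\le3M$ recovers $\delta_k$, and $\int|J_\ell|\,d\ell=\int|\delta_k|$. Consequently,

$$
W_k\le M\int_0^1Z(F_k(t))\,dt+3M\,(Z(0)+Z(1)), \tag{7}
$$

where

$$
Z(p)=\sup_J\Big\{\frac2n\Big|\sum_i\sigma_i\mathbb I(u_k(\boldsymbol x_i)\in J)\Big|-\theta|J|\Big\}\ge0
$$

and $J$ ranges over intervals with an endpoint at $p$.

Fix $p$ and consider intervals to its right; the left side is symmetric. Let $N(J)$ count the sample points in $J$, and let $S_j$ be the sum of the signs of the first $j$ points to the right of $p$. For these intervals, $n$ times the supremum is at most

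$$
\sup_j\{2|S_j|-\theta j/2\}+\frac\theta2\sup_J\{N(J)-2n|J|\}.
$$

By Hoeffding's inequality, the first supremum exceeds $v$ with probability at most $\sum_j2e^{-\theta v/8-\theta^2j/32}$. If the second supremum exceeds $v$, then $[p,p+j/(2n)]$ contains at least $j$ points for some integer $j>v$. By the Chernoff bound, this has probability at most $\sum_{j>v}(e/4)^{j/2}$.

Thus $nZ(p)$ has an exponential tail, uniformly in $p$. Minkowski's inequality applied to (7) finishes the proof. ∎

Apply Lemma 11 to the fitted functions $\widehat\varphi_k$, and from now on let $\alpha$ and $\beta_k$ be the resulting numbers. Put

$$
g_k=\alpha Q_k+\beta_k,\qquad\delta_k=\widehat\varphi_k-g_k,\qquad\varepsilon=\|\delta\|+\tau+1/n .
$$

**Lemma 13.** *We have $\mathbb E\varepsilon^2\le C(n^{-2}+\tau^2)$. Moreover, the event*

$$
G=\{\|\delta\|\le\kappa/16,\ \ \kappa/2\le\alpha\le2/\kappa\}
$$

*fails with probability at most $C(n^{-2}+\tau^2)$.*

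*Proof.* Let $G_0$ be the event that $v_-\in[\frac18,\frac38]$ and $v_+\in[\frac58,\frac78]$. It fails with probability at most $Ce^{-cn}$. On $G_0$, the tuple $(Q_k)_k$ is feasible in (2), by (1).

Put $s=\sum_kQ_k(u_k)-1$ and $H=\mathbb E_n|s|$. We have $|s|\le q$, and $\mathbb E|s|\le3q\tau$ by (5). Hence

$$
\mathbb EH^2\le9q^2\tau^2+3q^2\tau/n\le C(n^{-2}+\tau^2).
$$

Since $\sum_k\widehat\varphi_k(u_k)-1=\sum_k\delta_k(u_k)+\alpha s$, optimality in (2) gives $\mathbb E_n|\sum_k\delta_k(u_k)|\le(1+M)H$ on $G_0$. By Lemma 11, inequality (5) and the definition of $W$,

$$
\|\delta\|\le\Gamma\Big(\mathbb E_{\boldsymbol x}\Big|\sum_k\delta_k(u_k)\Big|+C\tau\Big)\le\Gamma\big((1+M)H+W+C\tau\big)+\tfrac12\|\delta\|.
$$

Outside $G_0$ we still have $\|\delta\|\le C$. Lemma 12 now gives the first claim.

For the second claim, let $D(h)=8(\int_{7/8}^1h-\int_0^{1/8}h)$. On $G_0$, both $D(\widehat\varphi_1)$ and $D(Q_1)$ lie in $[\kappa,1]$. Also $|D(\widehat\varphi_1)-\alpha D(Q_1)|\le8\|\delta\|$. Hence $G_0\cap\{\|\delta\|\le\kappa/16\}\subseteq G$, and Markov's inequality completes the proof. ∎

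We now condition on a first sample in $G$. Let $\mathbb E_2$ denote expectation over the second sample.

**Lemma 14.** *For every $k$ and every $p\in[0,F_k(\frac45)]$, we have $\mathbb E_2|\widehat g_k(p)-g_k(p)|^3\le C\varepsilon^3$.*

*Proof.* Define

$$
\bar\delta_j(v)=|\delta_j(v)|+\widehat\varphi_j(v+\tau)-\widehat\varphi_j(v-\tau),\qquad\xi(\boldsymbol x)=\sum_{j\ne k}\bar\delta_j(u_j^*(\boldsymbol x)).
$$

Then $\sum_j\int_0^1\bar\delta_j\le2q\varepsilon$. Because $\sum_jg_j(u_j^*)=1$,

$$
|z_k-g_k(u_k^*)|\le\xi\quad\text{whenever }b\le\tau. \tag{8}
$$

*The error $\xi$ is usually small on each level set of $\eta_k$.* Let $t\le\frac9{10}$. Given $\eta_k=t$, the law of $\eta_j$ is at most $\rho^{-2}$ times that of $(1-t)V_{kj}$. Choose a constant $\zeta>0$ with $\rho^{-2}\sum_{j\ne k}\mathbb P(V_{kj}>1-\zeta)\le1/96$.

Restricted to $V_{kj}\le1-\zeta$, the density of $(1-t)V_{kj}$ at $w$ is at most $Cw^{a_j-1}\mathbb I(w\le1-\zeta)$. This is at most $C$ times the marginal density of $\eta_j$. Markov's inequality therefore gives $\mathbb P(\xi>h\mid\eta_k=t)\le1/96+C\varepsilon/h$. So there is a constant $C_1\ge8$ such that

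$$
\mathbb P(\xi>h\mid\eta_k=t)\le1/48\quad\text{for all }h\ge C_1\varepsilon. \tag{9}
$$

*Small windows.* Put $\omega=1/(30L)$, and consider $i$ such that $h=i/n$ lies in $[C_1\varepsilon,\omega]$. Then $\tau\le h/8$, and $p+3h\le F_k(\frac9{10})$ by (1). The set $J=\{p<u_k\le p+2h\}$ has probability $2h$. Call an instance of $J$ *bad* if $b>\tau$ or $\xi>h$.

Every instance of $J$ with $b\le\tau$ has $|u_k^*-p|\le3h$. By (4) and (9), the bad instances have probability at most $\tau+6h/48\le h/4$. By (1) and (8), every other instance of $J$ satisfies

$$
|z_k-g_k(p)|\le h+3\alpha Lh\le\Lambda h .
$$

By the Chernoff bound, with probability at least $1-2e^{-ci}$ the second sample has at least $i$ instances in $J$ and fewer than $i/2$ bad ones. In that case $I_i$ is defined and contains $g_k(p)$.

*Large windows.* The function $g_k$ has oscillation $\alpha$, and its mean lies in $[-1,2]$. Since $z_k\in[2-q,1]$, we always have $|z_k-g_k(p)|\le q+2/\kappa=\Lambda\omega$. Hence every defined $I_i$ with $i>\omega n$ contains $g_k(p)$. It also follows that $|\widehat g_k(p)-g_k(p)|\le C$, so we may assume that $C_1\varepsilon\le\omega/2$.

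Take any integer $i_0\in[C_1n\varepsilon,\omega n]$. With probability at least $1-Ce^{-ci_0}$, we have $N\ge i_0$ and $g_k(p)\in I_{i_0}\cap\dots\cap I_N$. Then $\widehat g_k(p)\in I_{i_0}$, and the error is at most $2\Lambda i_0/n$. As the error is bounded, it follows that

$$
\mathbb P_2\big(|\widehat g_k(p)-g_k(p)|>v\big)\le Ce^{-cnv}\quad\text{for all }v\ge C\varepsilon .
$$

Integrating this tail and using $1/n\le\varepsilon$ proves the lemma. ∎

*Proof of Theorem 5.* For a test instance, define

$$
Y=\varepsilon+\sum_k|\widehat\beta_k-\beta_k|+\sum_{k:\,u_k\le F_k(4/5)}|\widehat g_k(u_k)-g_k(u_k)| .
$$

Since $g_k(0)=\beta_k$, Lemma 14 gives $\mathbb E_2Y^3\le C\varepsilon^3$ for every $\boldsymbol x$. We claim that

$$
\|\widehat{\boldsymbol\eta}-\boldsymbol\eta\|_2\le C(Y+b). \tag{10}
$$

The left side is bounded, so we may assume that $Y+b$ is below a small constant. Then $\widehat\alpha\ge\kappa/4$.

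Suppose that $u_k>F_k(\frac45)$ for some $k$. By (1), $\eta_k>\frac34$. For $j\ne k$ we then have $\eta_j<\frac14$, and so $u_j\le F_j(\frac3{10})$. Compare $\widehat\varphi_k(u_k)$ with the average of $\widehat\varphi_k$ over $[F_k(\frac35),F_k(\frac45)]$, and $\widehat\varphi_j(u_j)$ with the average of $\widehat\varphi_j$ over $[F_j(\frac3{10}),F_j(\frac25)]$. Monotonicity gives

$$
\widehat\varphi_k(u_k)-\beta_k\ge\tfrac35\alpha-5L\|\delta\|,\qquad\widehat\varphi_j(u_j)-\beta_j\le\tfrac25\alpha+10L\|\delta\| .
$$

Since $Y$ is small, $\widehat k=k$.

In every case, therefore, each $j\ne\widehat k$ has $u_j\le F_j(\frac45)$ and $u_j^*\le F_j(\frac9{10})$. For such $j$ we have $|Q_j(u_j)-\eta_j|\le Lb$, and hence $|\widetilde\eta_j-\eta_j|\le C(Y+b)$. The same bound for $\widehat k$ follows by summing. Projection onto the simplex does not increase the error, which proves (10). By (4), the conditional squared error is at most $C\varepsilon^2$.

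For the excess risk, let $\Delta(\boldsymbol x)$ be the gap between the two largest posterior probabilities. If $\Delta\le v$, some ratio $\eta_j/(\eta_j+\eta_k)$ with $j\ne k$ is within $qv$ of $\frac12$. Under $\mathrm{Dir}(\boldsymbol a)$ this ratio has a Beta distribution, so $\mathbb P(\Delta\le v)\le Cv$.

The pointwise excess risk is at most $2\|\widehat{\boldsymbol\eta}-\boldsymbol\eta\|_2$, and it is either zero or at least $\Delta$. By (10), it is at most

$$
CY\,\mathbb I(CY\ge\Delta)+Cb\,\mathbb I(Cb\ge\Delta).
$$

The $\mathbb E_2$-expectation of the first term is at most $C\min\{\varepsilon,\varepsilon^3/\Delta^2\}$, whose mean over $\boldsymbol x$ is at most $C\varepsilon^2$. The mean of the second term is at most

$$
C\tau\,\mathbb P(\Delta\le C\tau)+C\,\mathbb E[b\,\mathbb I(b>\tau)]\le C\tau^2 .
$$

Both losses are bounded outside $G$. Averaging over the first sample with Lemma 13 completes the proof. ∎

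## D Proof of Theorem 8

The upper bounds follow from Lemma 4 and Theorem 5 with $\tau=\min\{1,(2qr/\rho)^{1/3}\}$. For the lower bounds, it suffices to obtain the two terms separately.

We use Le Cam's argument in the following form (Tsybakov, 2009). Suppose that the data laws of two problems are within total variation $\frac12$, and that the two losses of every output sum to at least $\ell$. Then every rule has expected loss at least $\ell/4$ on one of the problems.

Instances are points of the simplex. Let $P_0$ be the problem in which $\boldsymbol x$ is uniform and $\boldsymbol\eta=\boldsymbol f=\boldsymbol x$.

**The term $n^{-2}$.** Put $\lambda=1/(4qn)$. In problem $P_1$, let $\boldsymbol x$ be uniform on $\{x_1\ge\lambda\}$, with

$$
\boldsymbol f=\boldsymbol x,\qquad\boldsymbol\eta=(\boldsymbol x-\lambda\boldsymbol e_1)/(1-\lambda).
$$

Both problems have a uniform posterior and exact rankings, so both lie in $\mathcal M(0)$. In total variation, their instance laws differ by at most $(q-1)\lambda$ and their conditional label laws by at most $\lambda$. The laws of $2n$ labeled examples therefore differ by at most $2nq\lambda=\frac12$.

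The set $\{\lambda/3\le x_1-x_2\le2\lambda/3,\ x_1+x_2\ge\frac45\}$ has probability at least $c\lambda$ in both problems. On this set the Bayes class is 1 under $P_0$ and 2 under $P_1$, each with margin at least $\lambda/3$. The two excess risks of any classifier thus sum to at least $c\lambda^2$. The same holds for squared errors, since the two values of $\eta_1$ differ by at least $\lambda/2$ on $\{\frac14\le x_1\le\frac12\}$.

**A bound on the regret.** Under SCAR, Lemma 4 gives $(1-\pi_k)(1-\bar\pi_k)r_k=\mathbb E[\eta_k(u_k^*-u_k)]$. Writing the percentiles with an independent copy and symmetrizing,

$$
(1-\pi_k)(1-\bar\pi_k)\,r_k=\mathbb E\big[(\eta_k-\eta_k')\,\mathbb I(\eta_k>\eta_k',\ u_k<u_k')\big].
$$

The factor on the left is at least $\pi_k(1-\pi_k)\ge c$.

Suppose that a positive multiple of $f_k$ is everywhere within $C\lambda$ of $\eta_k$, and equals $\eta_k$ outside a set of probability $C\lambda$. A misordered pair then has a member in that set and satisfies $|\eta_k-\eta_k'|\le C\lambda$. Since $\eta_k$ has a bounded density, such pairs have probability at most $C\lambda^2$. Hence

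$$
r_k\le C\lambda^3. \tag{11}
$$

From now on, let $\lambda=cr^{1/3}$ with $c$ small.

**The term $r^{2/3}$ for the excess risk.** Modify $P_0$ by setting $f_1=f_2=(x_1+x_2)/2$ on $\{|x_1-x_2|\le\lambda\}$. By (11), the new problem lies in $\mathcal M(r)$.

On this strip, swapping $x_1$ and $x_2$ leaves $\boldsymbol f$ unchanged. Where also $x_1+x_2\ge\frac45$, the pointwise excess risks of one prediction at $\boldsymbol x$ and at its swap sum to at least $|x_1-x_2|$. Every classifier based on $\boldsymbol f$ therefore has excess risk at least $c\lambda^2$, whatever data it was trained on.

**The term $r^{2/3}$ for the posterior.** Let $\psi$ be an increasing piecewise linear bijection of $[0,1]$. Keep $\boldsymbol x$ uniform and define

$$
\eta_1=\psi(x_1),\qquad\eta_j=x_j\,\frac{1-\psi(x_1)}{1-x_1}\quad(j\ge2). \tag{12}
$$

Relative to the uniform law, the density of $\boldsymbol\eta$ where $\eta_1=\psi(t)$ is

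$$
\frac1{\psi'(t)}\Big(\frac{1-t}{1-\psi(t)}\Big)^{q-2}. \tag{13}
$$

Take $\psi(t)=\max\{t/2,\,t-\lambda\}/(1-\lambda)$ and $\boldsymbol f=\boldsymbol x$. For small $\lambda$, the density (13) lies in $[\frac13,3]$. Class 1 is ranked exactly. For $j\ge2$, the function $f_j/(1-\lambda)$ equals $\eta_j$ when $x_1\ge2\lambda$ and is within $C\lambda$ of it elsewhere. By (11), the problem lies in $\mathcal M(r)$.

Its scores have the same law as under $P_0$, while $\eta_1$ differs by at least $\lambda/2$ on $\{\frac14\le x_1\le\frac12\}$. Every label-free rule thus has squared error at least $c\lambda^2$ on one of the two problems. ∎

## E Proof of Theorem 10

(a) Divide $[\frac14,\frac12]$ into $q\lceil n^{1/3}\rceil$ intervals of equal length $h$. For a sign vector $\boldsymbol\sigma$, obtain $\psi_{\boldsymbol\sigma}$ from the identity by adding a symmetric tent of height $\sigma_lh/8$ on the $l$-th interval. Define $\boldsymbol\eta$ by (12), and use the scorers $f_1=x_1$ and $f_j=\eta_j$ for $j\ge2$. All rankings are exact and (13) lies in $[\frac13,3]$, so these problems belong to $\mathcal M(0)$.

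The calibrator for class 1 observes $x_1$ and a Bernoulli variable with mean $\psi_{\boldsymbol\sigma}(x_1)$. Flipping one sign changes the law of its data by a Kullback–Leibler divergence of at most $Cnh^3\le C$. The inequality $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ (Tsybakov, 2009) shows that the two laws overlap by at least $c$.

On the affected interval, the two squared errors of any estimate sum to at least $ch^3$. Averaging over $\boldsymbol\sigma$ and summing over the $1/(4h)$ intervals gives an error of at least $ch^2\ge cn^{-2/3}$.

(b) For $q=2$, compare $P_0$ with the problem (12) in which $\boldsymbol f=\boldsymbol x$ and $\psi$ linearly interpolates $(0,0)$, $(\frac13,\frac12)$ and $(1,1)$. Both problems lie in $\mathcal M(0)$, and their scores have the same law. On $\{\frac38\le x_1\le\frac7{16}\}$ their Bayes classes differ, with margins bounded away from zero. Le Cam's argument gives a constant lower bound. ∎
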